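# Optimal Convergence Rates for Nonlinear Phase Contrast Tomography with Phase Wrapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** In phase contrast tomography the projections of the refractive index enter the data through a complex exponential, so that phase shifts are seen only modulo $2\pi$. We determine the effect of this on the convergence of regularization methods, without linearizing the Fresnel model. The object has bounded support and bounded attenuation, and it lies in a ball of $H^s(\mathbb R^3)$, $s>0$. Intensities are recorded at one distance, for all angles about one axis and on the whole detector plane, with $L^2$ noise of level $\delta$. We prove that the smallest worst-case $L^2$ error for the refractive part is of exact order $\delta^{\nu(s)}$, where
$$\nu(s)=\min\Big\{\frac{4s^2}{(2s+1)(s+1)},\ \frac{2s}{3},\ \frac{2s}{2s+1}\Big\}.$$
An explicit approximate inverse attains this rate. If a uniform bound on the refractive part is also known, the optimal rate is $\delta^{2s/(2s+1)}$ for every $s>0$.

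## 1. Introduction

In-line X-ray phase contrast tomography recovers the refractive index of a weakly absorbing sample from Fresnel diffraction patterns taken while the sample rotates. The direct operator is composed of a Radon transform, an exponential, a free-space propagation and a squared modulus. Its inversion requires regularization, and one would like to know how fast the error can decrease with the noise level $\delta$.

Sixou [1] studied this question for the linear contrast transfer function (CTF) model, taking into account only the zero of the transfer function at the origin. The rates given there are $\delta^{1/8}$ for objects in $H^1$ [1, Proposition 13] and at best $\delta^{(2s-1)/(4s+2)}$ for objects whose slices are in $H^s$, $s>1/2$ [1, Proposition 10]. Maretzke and Hohage [2] then proved that CTF phase retrieval is well posed under a support constraint. Together with the Sobolev estimates for the Radon transform [3], their theorem yields the optimal rate $\delta^{2s/(2s+1)}$ for the linear model.

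Less is known for the nonlinear model. Maretzke [4] proved that one pattern determines a compactly supported transmittance, and deduced uniqueness in tomography when the phase shifts lie in $[0,2\pi)$. Nonlinear reconstruction methods are developed in [5, 6], and [6] also studies differentiability and local convergence. For the Radon transform known modulo a constant, injectivity holds when the projections are continuous [7], and an inversion formula is available for $C^2$ sinograms [8]. To our knowledge, the optimal rate for the nonlinear problem with wrapped phases has not been determined. The difficult range is $s\le1$, where the projections of a function in $H^s(\mathbb R^3)$ may be discontinuous and unbounded.

We determine this rate for every $s>0$. We assume bounded support, bounded attenuation, a bound in $H^s(\mathbb R^3)$ and complete single-distance data. The size of the phase shifts is not restricted. The optimal rate is $\delta^{\nu(s)}$ (Theorems 5 and 8), with
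$$
\nu(s)=\begin{cases}
\dfrac{4s^2}{(2s+1)(s+1)},&0<s\le\frac12,\\[2mm]
\dfrac{2s}{3},&\frac12\le s\le1,\\[2mm]
\dfrac{2s}{2s+1},&s\ge1.
\end{cases}\tag{1}
$$
This is the minimum displayed in the abstract. No logarithmic factor occurs, even at $s=1/2$ and $s=1$. For $H^1$ objects the rate is $\delta^{2/3}$. For each $s>1/2$ the exponent is more than twice the one in [1, Proposition 10], although that proposition needs no smoothness along the rotation axis. For $s<1$, formula (1) shows that no method reaches the rate of the linear model. This loss disappears under an additional $L^\infty$ bound on the refractive part, even for discontinuous objects (Theorem 10).

Section 2 describes the direct problem, and Section 3 recovers the transmittance. Section 4 constructs the approximate inverse and proves its rate. Section 5 shows that the rate cannot be improved. Section 6 treats bounded objects.

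## 2. The Direct Problem and the Radon Operator

### 2.1. The Nonlinear Model

The sample occupies a product $\Sigma\subset\mathbb R^3$ of bounded open intervals. We choose the origin and the unit of length so that $[-1,1]^3\subset\Sigma$, and fix $r$ with $\overline\Sigma\subset\{x^2+y^2<r^2,\ |z|<r\}$. For the refractive index $1-\delta_n+i\beta$ and the wavelength $\lambda$, the unknowns are the real functions
$$f=-\frac{2\pi}{\lambda}\delta_n,\qquad \mu=\frac{2\pi}{\lambda}\beta .$$

Let $Rf(\theta,x_\theta,z)$ be the integral of $f(\cdot,\cdot,z)$ over the line $x\cos\theta+y\sin\theta=x_\theta$. It is defined on $Z=\mathbb T\times\mathbb R^2$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$. Angles in $[0,\pi)$ determine the others by symmetry. The transmittance is
$$T=e^{i\psi-B},\qquad \psi=Rf,\qquad B=R\mu .$$
For each $\theta$, the function $T-1$ is supported in $\Omega=[-r,r]^2$.

Let $d>0$ be the propagation distance and $\kappa=2\pi/(\lambda d)$. The Fresnel propagator $\mathcal D$ is the convolution on $\mathbb R^2$ with $\frac{\kappa}{2\pi i}e^{i\kappa|X|^2/2}$. It is the unitary Fourier multiplier $e^{-i|k|^2/(2\kappa)}$. The intensity contrast is
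$$U(f,\mu)=|1+\mathcal D(T-1)|^2-1,$$
where $\mathcal D$ acts on $(x_\theta,z)$. The noisy data are a real function $g^\delta$ with
$$\|g^\delta-U(f,\mu)\|_{L^2(Z)}\le\delta.\tag{2}$$

**Definition 1.** Fix $s>0$, $M>0$ and $b\ge0$. The class $\mathcal K_s$ consists of the pairs $(f,\mu)$ of real functions supported in $\overline\Sigma$ such that
$$\|f\|_{H^s(\mathbb R^3)}\le M,\qquad\|\mu\|_{H^s(\mathbb R^3)}\le M,\qquad 0\le R\mu\le b .$$
The optimal worst-case error on a class $\mathcal K$ is
$$\mathcal E(\mathcal K,\delta)=\inf_{\mathcal A}\ \sup\big\{\|\mathcal A(g^\delta)-f\|_{L^2(\mathbb R^3)}:\ (f,\mu)\in\mathcal K,\ g^\delta\text{ satisfies (2)}\big\}.$$
The infimum is over all maps $\mathcal A:L^2(Z)\to L^2(\mathbb R^3)$.

Unless stated otherwise, positive constants $c,C$ may depend on $s,M,b,\Sigma,r,\kappa$, but not on $\delta$ or on the object. An unmarked norm is an $L^2$ norm, and $\langle k\rangle=(1+|k|^2)^{1/2}$.

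### 2.2. Properties of the Radon Operator

Let $\Lambda$ be the Riesz potential with multiplier $|\xi|$, where $\xi$ is dual to $x_\theta$. We use the following classical facts [3, Chapter II].

**Proposition 2.** *Let $\varphi$ be a function on $\mathbb R^2$, and let $\mathcal F$ be the unitary Fourier transform.*

(a) *The operator $(4\pi)^{-1/2}\Lambda^{1/2}R$ extends to an isometry from $L^2(\mathbb R^2)$ into $L^2(\mathbb T\times\mathbb R)$. Hence $\frac1{4\pi}R^*\Lambda R=I$ and $\|R^*\Lambda g\|\le C\|\Lambda^{1/2}g\|$.*

(b) *For $\varphi\in L^1\cap L^2$,*
$$\|R\varphi\|^2=4\pi\int|\mathcal F\varphi(k)|^2|k|^{-1}dk\le C(\|\varphi\|_{L^1}^2+\|\varphi\|^2).$$

(c) *If $t\ge0$ and $\varphi$ is supported in the disc of radius $r$, then*
$$\|R\varphi\|_{H^{t+1/2}(\mathbb T\times\mathbb R)}\le C_t\|\varphi\|_{H^t(\mathbb R^2)}.$$
*The norm on the left is the Sobolev norm in both variables $\theta$ and $x_\theta$.*

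Parts (a) and (b) follow from the Fourier slice theorem. Part (c) is proved in [3, Section II.5].

## 3. Phase Retrieval

The CTF operator is the real-linear map $Aa=2\operatorname{Re}\mathcal Da$. By [2, Theorem 1],
$$\|Aa\|\ge c\|a\|\qquad\text{for all complex } a\in L^2(\Omega).\tag{3}$$
To pass to the nonlinear model we use the fact, familiar from holography [9], that the quadratic term of a hologram is band-limited. The next proposition is only a tool, and we claim no novelty for it.

**Proposition 3.** *Let $I(a)=|1+\mathcal Da|^2-1$. There is a bounded real-linear operator $\tilde A:L^2(\mathbb R^2;\mathbb R)\to L^2(\Omega;\mathbb C)$ such that $\tilde AI(a)=a$ for all $a\in L^2(\Omega)$. Moreover,*
$$\|I(a_1)-I(a_2)\|\le C\|a_1-a_2\|\quad\text{if } a_1,a_2\in L^2(\Omega),\ |a_1|,|a_2|\le2.\tag{4}$$

*Proof.* We have $I(a)=Aa+|\mathcal Da|^2$ and $\|\mathcal Da\|_{L^\infty}\le C\|a\|_{L^1}$. This gives (4). The formula
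$$|\mathcal Da(X)|^2=\frac{\kappa^2}{4\pi^2}\Big|\int_\Omega e^{-i\kappa X\cdot Y}e^{i\kappa|Y|^2/2}a(Y)\,dY\Big|^2$$
shows that $|\mathcal Da|^2$ has its spectrum in $\Omega'=[-2\kappa r,2\kappa r]^2$. Let $\Pi$ be the orthogonal projection onto the frequencies outside $\Omega'$. Then $\Pi I(a)=\Pi Aa$.

Suppose that $\|a_j\|=1$ and $\Pi Aa_j\to0$. The operator $(1-\Pi)A$ is compact on $L^2(\Omega)$, because $\Omega$ and $\Omega'$ are bounded. Thus $Aa_j$ converges along a subsequence. By (3), this subsequence of $(a_j)$ converges to some $a$ with $\|a\|=1$ and $\Pi Aa=0$. The Fourier transform of $Aa$ is real analytic and vanishes outside $\Omega'$. Hence $Aa=0$, which contradicts (3).

So $\Pi A$ is bounded below. We take $\tilde A=((\Pi A)^*\Pi A)^{-1}(\Pi A)^*\Pi$, with adjoints in the real Hilbert spaces. ∎

We apply $\tilde A$ for each angle. Let $T^\delta$ be a pointwise nearest point to $1+\tilde Ag^\delta$ in the annulus $\{e^{-b}\le|T|\le1\}$, with the choice $e^{-b}$ when $1+\tilde Ag^\delta=0$. Put
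$$u^\delta=T^\delta/|T^\delta|,\qquad B^\delta=-\log|T^\delta|.$$
The exact transmittance lies in the annulus, so $|T^\delta-T|\le2|1+\tilde Ag^\delta-T|$. It follows that
$$\|u^\delta-e^{i\psi}\|_{L^2(Z)}+\|B^\delta-B\|_{L^2(Z)}\le C\delta .\tag{5}$$
Outside $\mathbb T\times\Omega$ we have $u^\delta=1$ and $B^\delta=0$.

## 4. Regularization for Phase Contrast Tomography

It remains to recover $f$ from $u^\delta$. We use least-squares unwrapping of finite differences [10], followed by a filtered backprojection. Derivatives of the wrapped phase are used in tomography in [11], and a Poisson solver is combined with backprojection in [8]. The points to be settled here are the error analysis and the choice of two different scales, one for the differences and one for the filter.

### 4.1. The Approximate Inverse

We periodize in $x_\theta$ and work on $Z_0=\mathbb T\times(\mathbb R/4r\mathbb Z)\times\mathbb R$. The frequencies are $k=(k',\zeta)$, with $k'=(n,\xi)\in\mathbb Z\times\frac{\pi}{2r}\mathbb Z$ and $\zeta\in\mathbb R$. The symbol $\int dk$ denotes summation in $k'$ and integration in $\zeta$. Set
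$$\|\varphi\|_*^2=\int\langle k'\rangle|\hat\varphi(k)|^2dk .$$

For functions supported in $|x_\theta|\le r$, the periodic and nonperiodic Sobolev norms are equivalent. We take the Fourier transform of $f$ in $z$ and apply Proposition 2(c) with $t=s$ and $t=0$. This gives
$$\int\langle k'\rangle\langle k\rangle^{2s}|\hat\psi(k)|^2dk\le C\|f\|_{H^s}^2.\tag{6}$$

Fix $\chi\in C_c^\infty(-2r,2r)$ with $\chi=1$ on $[-r,r]$. For $\varphi$ on $Z_0$, let $\varphi_{\rm out}(z)$ be its mean over $\mathbb T\times\{r\le|x_\theta|\le2r\}$. Define
$$V\varphi=\frac1{4\pi}R^*\Lambda\big[\chi(x_\theta)(\varphi-\varphi_{\rm out})\big].$$
By Proposition 2(a), $\|V\varphi\|\le C\|\varphi\|_*$ and $V\psi=f$. Moreover, $V$ annihilates functions of $z$ alone.

For $0<w\le1$, let $S_w$ be the spectral projection onto
$$\mathcal B_w=\{k:\ k'\ne0,\ |k|\le1/w\}.$$
Since $V$ ignores the frequencies with $k'=0$, estimate (6) yields
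$$\|VS_w\psi-f\|\le Cw^s\|f\|_{H^s},\qquad \|VS_w\varphi\|\le Cw^{-1/2}\|\varphi\|.\tag{7}$$

Let $0<h\le w$. We write $\varphi^{(1)}$ and $\varphi^{(2)}$ for the translates of $\varphi$ by $h$ in $\theta$ and in $x_\theta$, and put $\Delta_j\varphi=\varphi^{(j)}-\varphi$. The multipliers of $\Delta_1,\Delta_2$ are $m_1=e^{inh}-1$ and $m_2=e^{i\xi h}-1$. Define
$$L(v_1,v_2)=\mathcal F^{-1}\Big[1_{\mathcal B_w}\frac{\overline{m_1}\hat v_1+\overline{m_2}\hat v_2}{|m_1|^2+|m_2|^2}\Big].$$
Then $L(\Delta_1\varphi,\Delta_2\varphi)=S_w\varphi$.

**Definition 4.** The approximate inverse is given by
$$v_j=\operatorname{Im}\big(\overline{u^\delta}\,(u^\delta)^{(j)}\big),\qquad f^\delta=VL(v_1,v_2),\qquad\mu^\delta=VS_{w'}B^\delta .$$
Here $w'=\delta^{2/(2s+1)}$ and $w=\delta^{\nu(s)/s}$. The step $h$ is given in the following table, together with an exponent $q$ used in the proof.

| Range | $w$ | $h$ | $q$ |
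|---|---|---|---|
| $0<s\le\frac12$ | $\delta^{4s/((2s+1)(s+1))}$ | $\delta^{2/(2s+1)}$ | $2$ |
| $\frac12\le s\le1$ | $\delta^{2/3}$ | $\delta^{2(2-s)/3}$ | $3/(2-s)$ |
| $s\ge1$ | $\delta^{2/(2s+1)}$ | $\delta^{2/3}$ | $3$ |

For $0<\delta\le1$ we have $h\le w\le1$ in each case. The method needs no initial guess and does not use $M$.

### 4.2. The Convergence Rate

**Theorem 5.** *Let $s>0$, $0<\delta\le1$ and $(f,\mu)\in\mathcal K_s$, and let $g^\delta$ satisfy (2). Then*
$$\|f^\delta-f\|\le C\delta^{\nu(s)},\qquad\|\mu^\delta-\mu\|\le C\delta^{2s/(2s+1)}.$$

*Proof.* By (5) and (7), $\|\mu^\delta-\mu\|\le C(w'^s+w'^{-1/2}\delta)$. This is the second estimate. We prove the first in four steps.

*Step 1: a bound for $L$.* On $\mathcal B_w$ we have $|m_1|^2+|m_2|^2\ge h^2|k'|^2/4$ and $\langle k'\rangle\le C|k'|$. For $2\le q\le3$,
$$\int_{\mathcal B_w}|k'|^{-q/2}dk\le Cw^{q/2-3}.$$
The Hölder and Hausdorff–Young inequalities therefore give, for any pair $\rho=(\rho_1,\rho_2)$,
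$$\|L\rho\|_*\le Ch^{-1}w^{1/2-3/q}\|\rho\|_{L^{\tilde q}},\qquad\frac1{\tilde q}=\frac12+\frac1q.\tag{8}$$
The case $q=2$ reads $\|L\rho\|_*\le Ch^{-1}w^{-1}\|\rho\|_{L^1}$.

*Step 2: expansion of the data.* Put $u=e^{i\psi}$ and $e=u^\delta-u$, so that $\|e\|\le C\delta$. We have
$$\operatorname{Im}\big(\bar ue^{(j)}+\bar eu^{(j)}\big)=\Delta_j\operatorname{Im}(\bar ue)-\operatorname{Im}\big((\Delta_j\bar u)(e^{(j)}+e)\big).$$
Consequently
$$v_j=\Delta_j\big(\psi+\operatorname{Im}(\bar ue)\big)+\rho_j'+\rho_j'',$$
where
$$\rho_j'=\sin\Delta_j\psi-\Delta_j\psi+\operatorname{Im}(\bar ee^{(j)}),\qquad|\rho_j''|\le|\Delta_j\psi|\,(|e|+|e^{(j)}|).$$
Let $D=\max_j\|\Delta_j\psi\|_{L^q}$, with $q$ from the table. Since $|\sin t-t|\le2|t|^q$ for all real $t$,
$$\|\rho'\|_{L^1}\le C(D^q+\delta^2),\qquad\|\rho''\|_{L^{\tilde q}}\le C\delta D.$$
With (7) and (8) we obtain
$$\|f^\delta-f\|\le C\Big(w^s+\frac{\delta}{w^{1/2}}+\frac{D^q+\delta^2}{wh}+w^{1/2-3/q}\frac{\delta D}{h}\Big).\tag{9}$$

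*Step 3: a bound for $D$.* If $s\le1/2$, then $|m_j|\le2(h|k'|)^{s+1/2}$. By (6), $D\le Ch^{s+1/2}=C\delta$.

If $s\ge1/2$, then $|k'|^2\langle k\rangle^{2s-1}\le\langle k'\rangle\langle k\rangle^{2s}$. Thus $\partial_\theta\psi$ and $\partial_{x_\theta}\psi$ are bounded in $H^{s-1/2}(Z_0)$. In three dimensions this space embeds in $L^q$ for our choice of $q$. Hence $D\le Ch$, and $h^q=\delta^2$.

In both cases $D^q\le C\delta^2$.

*Step 4: comparison of the terms in (9).* The second term is at most $w^s$, because $\nu(s)\le2s/(2s+1)$.

The third is at most $C\delta^2/(wh)$. For $s\le1$ the table gives $\delta^2/h=w^{s+1}$. For $s\ge1$ it gives
$$\delta^2/h=\delta^{4/3}\le\delta^{2(s+1)/(2s+1)}=w^{s+1}.$$
So the third term is at most $Cw^s$.

The fourth term is bounded as follows:

- by $C\delta^2/(wh)=Cw^s$ if $s\le1/2$;
- by $Cw^{s-3/2}\delta=Cw^s$ if $1/2\le s\le1$;
- by $Cw^{-1/2}\delta=Cw^s$ if $s\ge1$.

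Since $w^s=\delta^{\nu(s)}$, the proof is complete. ∎

## 5. Optimality of the Rate

For the lower bound we need objects whose projections are close to $2\pi\mathbb Z$. The obstacle is that these projections must lie in the range of $R$ on compactly supported functions. In the slope–intercept (linogram) coordinates of [12], the essential condition is that the spectrum lie in a cone.

In this section $X=(t,p)\in\mathbb R^2$ has the dual variable $k=(\tau,\xi)$. We write $\hat G(k)=\int Ge^{-ik\cdot X}dX$ and $\tilde G(t,\xi)=\int G(t,p)e^{-i\xi p}dp$. Set
$$\Gamma_0=\{|\xi|\ge2,\ |\tau|\le|\xi|/2\},\qquad\Gamma=\{|\xi|\ge1,\ |\tau|\le|\xi|\}.$$

### 5.1. A Profile Carried by a Set of Finite Measure

Functions with support of finite measure and large spectral gaps go back to Kargaev and to Kargaev and Volberg; see [13] and the references there. We need a smooth version for a cone. The proof is an iterated correction on thin sets, in the spirit of Menshov's theorem and of [13].

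**Lemma 6.** *There is a real Schwartz function $\Psi\ne0$ on $\mathbb R^2$ such that $\hat\Psi$ is supported in $\Gamma_0$ and $S=\{\Psi\ne0\}$ has finite measure.*

*Proof.* Let $\|u\|_{(m)}=\max_{|\alpha|\le m}\sup_X\langle X\rangle^m|\partial^\alpha u(X)|$. Fix a real, even, smooth function $\phi$, supported in the unit disc and equal to $1$ near the origin. For $N\ge1$, let $\phi_N=\phi(\cdot/N)$, and let $P_N$ be the Fourier multiplier $\phi(k/N)$.

Multiplication by $\phi_N$ and the operator $P_N$ are bounded in each norm $\|\cdot\|_{(m)}$, uniformly in $N$. For all integers $m,L\ge0$,
$$\|(1-\phi_N)u\|_{(m)}+\|(1-P_N)u\|_{(m)}\le C_{m,L}N^{-L}\|u\|_{(m+L)}.$$
For $P_N$ this follows from Taylor's formula, since its kernel has integral one and vanishing higher moments.

Let $c_N(p)$ be a smooth real function with period $2\pi/(3N)$ and mean $1$, supported on a fraction $N^{-3}$ of each period, with $|c_N^{(i)}|\le C_iN^{3+4i}$. Multiplication by $c_N$ has norm at most $C_mN^{4m+3}$ in $\|\cdot\|_{(m)}$.

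Take $N_j=N_0^{9^j}$ with $N_0\ge2$, and write $\phi_j,P_j,c_j$ for the objects with $N=N_j$. Define $\rho_0=\phi$ and
$$\rho_{j+1}=(1-\phi_j)\rho_j+(1-c_j)(1-P_j)(\phi_j\rho_j).$$
Then
$$\|\rho_{j+1}\|_{(m)}\le C_{m,L}N_j^{4m+3-L}\|\rho_j\|_{(m+L)}.\tag{10}$$
We iterate (10) with $L=0$ and use $N_0\cdots N_{j-1}\le N_j^{1/8}$ and $C_{m,0}^j\le C_m'N_j^{1/8}$. This gives
$$\|\rho_j\|_{(m)}\le C_m''N_j^{(m+1)/2}\qquad\text{for every } m.$$
Inserting this bound in (10), we get
$$\|\rho_{j+1}\|_{(m)}\le C'_{m,L}N_j^{(9m+7-L)/2}.$$
As $L$ is arbitrary and $N_{j+1}=N_j^9$, every norm of $\rho_j$ decreases faster than every power of $1/N_j$.

We may therefore sum the identities
$$\rho_j-\rho_{j+1}=c_j\phi_j\rho_j+(1-c_j)P_j(\phi_j\rho_j)$$
in the Schwartz space, and define
$$\Psi:=\phi-\sum_{j\ge0}c_j\phi_j\rho_j=\sum_{j\ge0}(1-c_j)P_j(\phi_j\rho_j).$$
The frequencies of $1-c_j$ are nonzero multiples of $3N_j$. The $j$th term of the last sum thus has its spectrum in $\{|\tau|\le N_j,\ |\xi|\ge2N_j\}\subset\Gamma_0$.

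The support of $c_j\phi_j$ has measure at most $C/N_j$. Hence $\Psi=\phi$ outside a set of measure at most $C/N_0$. So $|S|<\infty$, and $\Psi\ne0$ when $N_0$ is large. ∎

### 5.2. Objects with Prescribed Projections

For $0<w\le1$, put $m(t)=(1+w^2t^2)^{1/2}$ and
$$[G]_s^2=\iint m(t)^{2s}|\xi|^{2s+1}|\tilde G(t,\xi)|^2\,d\xi\,dt,\qquad|G|_N=\sum_{|\beta|\le3}\|\langle X\rangle^N\partial^\beta G\|_{L^1}.$$

**Lemma 7.** *Fix a nonzero real $\vartheta\in H^s(\mathbb R)$, supported in $[0,1]$, with $|\vartheta|\le1$. Let $G$ be a real Schwartz function with spectrum in $\Gamma$. Then there is a real function $f$, supported in $[-1,1]^3$, such that for every integer $N\ge2$,*
$$\|f\|_{H^s}\le Cw^{1-s}[G]_s,\qquad\|f\|\ge cw[G]_0-C_Nw^N|G|_N,\tag{11}$$
$$\|e^{iRf}-1\|\le Cw^{3/2}\Big(\int_0^1\!\!\int_{\mathbb R^2}\frac{|e^{i\vartheta(z)mG}-1|^2}{m^3}\,dX\,dz\Big)^{1/2}+C_Nw^N|G|_N.\tag{12}$$
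*The constants do not depend on $w$ or $G$.*

*Proof.* Define
$$F(x,y)=\frac1{4\pi^2}\int|\xi|\,\hat G(\xi y,\xi)\,e^{i\xi x}\,d\xi .$$
This is a real Schwartz function, and it vanishes for $|y|\ge1$. The substitution $\tau=\xi y$ gives
$$\int F(p+ty,y)\,dy=G(t,p),\qquad\hat F(\xi,-t\xi)=\tilde G(t,\xi).\tag{13}$$
For $|\alpha|\le N$ we have $|\partial^\alpha\hat G(k)|\le C_N\langle k\rangle^{-3}|G|_N$. Integration by parts in $\xi$ therefore gives
$$|F(x,y)|\le C_N|G|_N|x|^{-N}.$$

Let $F_w(x,y)=F(x/w,y)$. By the second identity in (13) and Plancherel's theorem,
$$\|F_w\|^2=cw[G]_0^2,\qquad\|F_w\|_{\dot H^s}^2=cw^{1-2s}[G]_s^2 .$$
Also $[G]_0\le[G]_s$, since $|\xi|\ge1$ on $\Gamma$.

Choose $\chi_0\in C_c^\infty(-1,1)$ with $\chi_0=1$ on $[-1/2,1/2]$, and put
$$f(x,y,z)=\chi_0(x)F_w(x,y)\,\vartheta(z/w).$$
The function $\vartheta(\cdot/w)$ has squared $L^2$ norm $cw$ and squared $\dot H^s$ seminorm $cw^{1-2s}$. Multiplication by $\chi_0$ is bounded on $H^s$. This proves the first bound in (11). The $L^1$ and $L^2$ norms of $(1-\chi_0)F_w$ are at most $C_Nw^N|G|_N$, which proves the second.

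By Proposition 2(b), the Radon transform of $(1-\chi_0)F_w$ also has norm at most $C_Nw^N|G|_N$. By (13), the integral of $F_w$ over the line $x=w(p+ty)$, with respect to arc length, is $m(t)G(t,p)$. In these coordinates $d\theta\,dx_\theta=w^2m^{-3}dt\,dp$. Rescaling $z$ gives (12). ∎

### 5.3. The Lower Bound

For $1/2\le s<1$ we use a large multiple of $\Psi$, which changes the transmittance only on a small set. For $s<1/2$ the regularity constraint also allows us to turn the projections into a staircase with steps of height $2\pi$. A steep linear ramp is added before rounding and removed afterwards. This keeps the spectrum of the rounding error essentially inside the cone.

**Theorem 8.** *Let $s>0$. For all sufficiently small $\delta$ there is $f$ with $(f,0)\in\mathcal K_s$ such that*
$$\|U(f,0)\|\le\delta,\qquad\|f\|\ge c\,\delta^{\nu(s)}.$$
*Consequently, for all sufficiently small $\delta$,*
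$$c\,\delta^{\nu(s)}\le\mathcal E(\mathcal K_s,\delta)\le C\delta^{\nu(s)} .$$

*Proof.* The data $g^\delta=0$ are compatible with both $(f,0)$ and $(0,0)$, so $\mathcal E(\mathcal K_s,\delta)\ge\|f\|/2$. The upper bound is Theorem 5. By (4), it thus suffices to find, for every small $w$, a real function $f$ supported in $[-1,1]^3$ with
$$\|f\|_{H^s}\le M,\qquad\|f\|\ge cw^s,\qquad\|e^{iRf}-1\|\le Cw^{s/\nu(s)}.\tag{14}$$

Put $J=c_0w^{s-1}$. We shall construct $G$, with spectrum in $\Gamma$, such that for small $w$
$$[G]_s\le C_1J,\qquad[G]_0\ge cJ,\qquad|G|_N\le C_Nw^{-A_1}.\tag{15}$$
Here $C_1$ is independent of $c_0$, and $A_1$ is independent of $N$. Once $c_0>0$ is fixed small enough, (11) gives the first two bounds in (14). The last term in (12) is then smaller than any power of $w$. It remains to construct $G$ and to estimate the integral in (12).

*Case $s\ge1/2$.* Take $\vartheta$ smooth and $G=J\Psi$. Then (15) holds, since $m(t)\le\langle t\rangle$. The integrand in (12) is at most $\min(4\cdot1_S,J^2\Psi^2)$. Hence the first term in (12) is at most $Cw^{3/2}\min(1,J)$. This is $O(w^{3/2})$ for $s\le1$ and $O(w^{s+1/2})$ for $s\ge1$, as required.

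*Case $0<s<1/2$.* Take $\vartheta=1_{[0,1]}$, which belongs to $H^s$. Now $J\to\infty$ as $w\to0$. Put
$$\eta=J^{1-1/(2s)}<1.$$

*Step 1: the staircase.* Choose a smooth nondecreasing function $\sigma$ such that

- $\sigma(u+2\pi)=\sigma(u)+2\pi$ and $\sigma(0)=0$;
- $\sigma=2\pi$ on $[\eta,2\pi]$;
- $|\sigma^{(i)}|\le C_i\eta^{-i}$ for $i\ge1$.

Then $\sigma_0(u)=\sigma(u)-u$ is periodic and $|\sigma_0|\le2\pi$.

Let $\Phi=m\Psi$. Its Schwartz seminorms are bounded uniformly in $w$. Fix a constant $A_0\ge1+9\sup_{w,X}|\nabla\Phi|$. For $\alpha\in[0,2\pi]$ put
$$\ell(p)=A_0Jp+\alpha,\qquad H=\sigma_0(\ell+J\Phi)-\sigma_0(\ell).$$

Let $S'$ be the set of points of $S$ where $\ell$ or $\ell+J\Phi$ belongs to $[0,\eta]+2\pi\mathbb Z$. The average of $|S'|$ over $\alpha$ is at most $\eta|S|/\pi$. We fix $\alpha$ with $|S'|\le\eta|S|$. Since $H=\Phi=0$ outside $S$,
$$J\Phi+H=\sigma(\ell+J\Phi)-\sigma(\ell)\in2\pi\mathbb Z\qquad\text{outside }S'.\tag{16}$$

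*Step 2: norms of $H$.* The gradient of a smooth function vanishes almost everywhere on its zero set. Therefore
$$|H|\le4\pi1_S,\qquad|\partial_pH|\le CJ(1_S+\eta^{-1}1_{S'})\quad\text{a.e.}$$
It follows that $\|\partial_pH\|_{L^1}\le CJ$ and $\|\partial_pH\|^2\le CJ^2/\eta$. Hence
$$\|H(\cdot,\cdot+y)-H\|^2\le C\min(J^2y^2/\eta,\ J|y|).$$
We integrate against $|y|^{-2-2s}dy$ and split the integral at $|y|=\eta/J$. Both parts converge because $0<s<1/2$, and we obtain
$$\iint|\xi|^{2s+1}|\tilde H|^2\,d\xi\,dt\le CJ^{1+2s}\eta^{-2s}=CJ^2 .$$
We have $m^{2s-2}\le1$ and $\|H\|\le C$. With Hölder's inequality this gives
$$[H/m]_s\le CJ,\qquad[H/m]_0\le CJ^{1/(2s+1)}.\tag{17}$$

The function $H/m$ is a Schwartz function, because
$$\frac Hm=J\Psi\int_0^1\sigma_0'(\ell+\omega J\Phi)\,d\omega.\tag{18}$$
The same formula gives $|H/m|_N\le C_NJ^4\eta^{-4}$.

*Step 3: the spectrum of $H/m$.* Write $\sigma_0(u)=\sum_la_le^{ilu}$, where $|a_l|\le2\pi$. By (18), the Fourier transform of $H/m$ at $k$ is
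$$\sum_{l\ne0}ilJa_le^{il\alpha}\int_0^1\!\!\int_{\mathbb R^2}\Psi e^{i\Theta}\,dX\,d\omega,\qquad\Theta=lJ(A_0p+\omega\Phi)-k\cdot X .$$

By the choice of $A_0$, the vector $lJ\nabla(A_0p+\omega\Phi)$ lies in the sector $|\tau|\le|\xi|/8$ and has length at least $\frac89|l|J$. If $k\notin\Gamma_0$, then either $|\tau|>|\xi|/2$ or $|k|<3$. In both cases, for $J\ge10$,
$$|\nabla\Theta|\ge c(|l|J+|k|).$$
The derivatives of $\Theta$ of order at least two are $O(|l|J)$. Repeated integration by parts bounds the inner integral by $C_L(|l|J+|k|)^{-L}$ for every $L$. The same holds with $X^\beta\Psi$ in place of $\Psi$. Summing over $l$, we find for all $\beta$ and $L$ that
$$|\partial_k^\beta\widehat{H/m}(k)|\le C_{\beta,L}(J+|k|)^{-L},\qquad k\notin\Gamma_0.\tag{19}$$

*Step 4: conclusion.* Let $Q$ be a Fourier multiplier whose symbol is real, even, smooth, bounded with all its derivatives, supported in $\Gamma$ and equal to $1$ on $\Gamma_0$. Put
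$$\rho=(1-Q)(H/m),\qquad G=J\Psi+Q(H/m)=J\Psi+H/m-\rho .$$
Then $G$ is a real Schwartz function with spectrum in $\Gamma$. By (19), every Schwartz seminorm of $\rho$ is $O(J^{-L})$ for every $L$. With (17) and the bound on $|H/m|_N$, this proves (15).

Finally, $mG=J\Phi+H-m\rho$. By (16),
$$|e^{imG}-1|\le2\cdot1_{S'}+m|\rho|.$$
The integral in (12) is therefore at most $C\eta$. Since
$$w^3\eta=Cw^{3+(1-s)(1-2s)/(2s)}=Cw^{(2s+1)(s+1)/(2s)}=Cw^{2s/\nu(s)},$$
the last bound in (14) follows. ∎

For $s\le1$, the physical constraint $\delta_n\ge0$ does not improve the rate. The positive and negative parts $f_\pm$ of the function above satisfy $\|f_\pm\|_{H^s}\le C\|f\|_{H^s}$. After decreasing $c_0$, one compares the objects $-f_+$ and $-f_-$ by means of (4).

## 6. Regularization for Bounded Objects

For $s<1$, the objects of Section 5 have large amplitude on a small region. We now show that a known bound on the amplitude restores the linear rate, whatever the number of wraps.

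### 6.1. Stability of Unwrapping

Integer-valued functions in $H^{1/2}$ of a connected domain are constant [14], and a smoothed jump has a logarithmically large $H^{1/2}$ energy [15]. We use this mechanism on every dyadic square of the sinogram. The required local energy bound comes from the boundedness of the object.

**Proposition 9.** *Let $\varphi$ be a real measurable function on $\mathbb R^2$, supported in the disc of radius $r$, with $|\varphi|\le K$. Then*
$$\|R\varphi\|_{L^2(\mathbb T\times\mathbb R)}\le Ce^{CK^2}\|e^{iR\varphi}-1\|_{L^2(\mathbb T\times\mathbb R)},$$
*where $C$ depends only on $r$.*

*Proof.* Regard $\psi=R\varphi$ as a function on $\mathbb R^2$, periodic in $\theta$. Put
$$E=\{|\psi|>\pi\},\qquad\psi_0=\operatorname{dist}(\psi,2\pi\mathbb Z).$$
Let $Q_0=[0,L]\times[-L/2,L/2]$, where $L$ is the smallest multiple of $2\pi$ with $L\ge8r$. The density of $E$ in $Q_0$ is at most $1/4$.

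*Step 1: local energy.* Let $Q\subset Q_0$ be a square of side $\ell$. The lines with parameters in $Q$ meet the disc within a strip $W$ of width $(r+1)\ell$. Thus $\psi=R(\varphi1_W)$ on $Q$. Proposition 2(c) with $t=0$ gives
$$\int_Q\!\int_Q\frac{|\psi(X)-\psi(Y)|^2}{|X-Y|^3}\,dX\,dY\le C\|\varphi1_W\|^2\le CK^2\ell.\tag{20}$$

*Step 2: a local lower bound.* Suppose that the density of $E$ in $Q$ lies in $[1/16,1/4]$. We claim that the mean $\varepsilon$ of $\psi_0^2$ over $Q$ is at least $ce^{-CK^2}$.

Rescale $Q$ to the unit square. The integral in (20) is then at most $CK^2$. For a function $v$ on $Q$, put
$$I_v(t)=\iint_{X,Y\in Q,\ |X-Y|\le t}|v(X)-v(Y)|^2\,dX\,dY.$$

For $0<t\le1$, divide the segment from $X$ to $Y$ into $n=\lceil2/t\rceil$ equal parts. The map from $(X,Y)$ to the endpoints of one part has Jacobian $n^{-2}$. Differences of $1_E$ take only the values $0,\pm1$, so the triangle inequality gives
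$$c\le\int_Q\!\int_Q|1_E(X)-1_E(Y)|\,dX\,dY\le n^3I_{1_E}(t).$$
Hence $I_{1_E}(t)\ge ct^3$.

Now take $v=\min(|\psi|,2\pi)/(2\pi)$. Then $|v-1_E|\le\psi_0/(2\pi)$, and so
$$I_{1_E}(t)\le3I_v(t)+Ct^2\varepsilon .$$
Thus $I_v(t)\ge ct^3$ whenever $C_2\varepsilon\le t\le1$, for a suitable constant $C_2$. If $C_2\varepsilon<1$, we obtain
$$CK^2\ge\int_Q\!\int_Q\frac{|v(X)-v(Y)|^2}{|X-Y|^3}\,dX\,dY=3\int_0^\infty\frac{I_v(t)}{t^4}\,dt\ge c\int_{C_2\varepsilon}^1\frac{dt}{t}.$$
This proves the claim, which is immediate if $C_2\varepsilon\ge1$.

*Step 3: covering.* The maximal dyadic subsquares of $Q_0$ in which $E$ has density greater than $1/4$ cover $E\cap Q_0$ up to a null set. The parent of each has density in $[1/16,1/4]$. The maximal ones among these parents have disjoint interiors and still cover $E\cap Q_0$ up to a null set. By Step 2,
$$|E\cap Q_0|\le Ce^{CK^2}\int_{Q_0}\psi_0^2 .$$
Outside $E$ we have $|\psi|=\psi_0$, and everywhere $|\psi|\le2rK$. The result follows from $\psi_0\le\frac\pi2|e^{i\psi}-1|$. ∎

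### 6.2. Tikhonov Regularization with a Box Constraint

Fix $K>0$, and let $\mathcal K_{s,K}=\{(f,\mu)\in\mathcal K_s:\ |f|\le K\}$. Constants may now depend on $K$. Let $f_K^\delta$ be any minimizer of
$$\|e^{iR\varphi}-u^\delta\|_{L^2(Z)}^2+\delta^2\|\varphi\|_{H^s}^2\tag{21}$$
over real $\varphi\in H^s(\mathbb R^3)$ supported in $\overline\Sigma$ with $|\varphi|\le K$. A minimizer exists: bounded sets of such functions in $H^s$ are relatively compact in $L^2$, and the first term is continuous in $L^2$. The parameter choice $\delta^2$ is that of Cheng and Yamamoto [16].

**Theorem 10.** *Let $s>0$, $0<\delta\le1$ and $(f,\mu)\in\mathcal K_{s,K}$, and let $g^\delta$ satisfy (2). Then*
$$\|f_K^\delta-f\|\le C\delta^{2s/(2s+1)}.$$
*Moreover, $\mathcal E(\mathcal K_{s,K},\delta)\ge c\,\delta^{2s/(2s+1)}$ for all sufficiently small $\delta$.*

*Proof.* By (5), the value of (21) at $f$ is at most $C\delta^2$. Hence $\varphi=f_K^\delta-f$ satisfies
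$$|\varphi|\le2K,\qquad\|\varphi\|_{H^s}\le C,\qquad\|e^{iR\varphi}-1\|\le C\delta .$$
We apply Proposition 9 to almost every slice and integrate in $z$. This gives $\|R\varphi\|\le C\delta$. By (7), applied to $\varphi$,
$$\|\varphi\|\le C(w^s+w^{-1/2}\delta).$$
The choice $w=\delta^{2/(2s+1)}$ proves the upper bound.

For the lower bound, fix a nonzero real $\phi\in C_c^\infty(\Sigma)$ and take $f=c_0w^s\phi\cos(x/w)$. For small $c_0$ and $w$ we have $(f,0)\in\mathcal K_{s,K}$ and $\|f\|\ge cw^s$. The Fourier transform of $f$ decreases rapidly away from $(\pm1/w,0,0)$, so Proposition 2(b) gives $\|Rf\|\le Cw^{s+1/2}$. By (4), $\|U(f,0)\|\le\delta$ for $w=c\,\delta^{2/(2s+1)}$. We conclude as in Theorem 8. ∎

Theorem 10 applies in particular to bounded objects that are piecewise constant on finitely many Lipschitz domains and satisfy the attenuation bound. Such objects belong to $H^s$ for every $s<1/2$.

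## 7. Conclusion

We have found the optimal worst-case convergence rate for the refractive part in nonlinear single-distance phase contrast tomography, on Sobolev balls of compactly supported objects with bounded attenuation. The exponent (1) changes form at $s=1/2$ and at $s=1$. It is attained by a linear phase retrieval step, a least-squares unwrapping and a filtered backprojection. For $s<1$, phase wrapping makes the problem strictly harder than its linearization. A known amplitude bound removes this loss.

The results concern plane-wave illumination, the projection approximation, complete data and deterministic $L^2$ noise. We have not tracked the dependence of the constants on the Fresnel number. The functional (21) is not convex, and we do not know whether a direct method attains the rate of Theorem 10 for $s<1$.

## References

[1] B. Sixou, "Regularization methods for phase retrieval and phase contrast tomography," research article, 2015.

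[2] S. Maretzke and T. Hohage, "Stability estimates for linearized near-field phase retrieval in X-ray phase contrast imaging," *SIAM Journal on Applied Mathematics*, vol. 77, no. 2, pp. 384–408, 2017.

[3] F. Natterer, *The Mathematics of Computerized Tomography*, Wiley, New York, 1986.

[4] S. Maretzke, "A uniqueness result for propagation-based phase contrast imaging from a single measurement," *Inverse Problems*, vol. 31, 065003, 2015.

[5] S. Maretzke, M. Bartels, M. Krenkel, T. Salditt, and T. Hohage, "Regularized Newton methods for X-ray phase contrast and general imaging problems," *Optics Express*, vol. 24, 2016; arXiv:1512.06424.

[6] J. Liu, J. Hagemann, and M. Burger, "Joint near-field holotomography reconstruction with a phase-guided Bregman TV regularization," arXiv:2608.17621, 2026.

[7] M. Beckmann, A. Bhandari, and F. Krahmer, "The modulo Radon transform: theory, algorithms and applications," *SIAM Journal on Imaging Sciences*, vol. 15, no. 2, pp. 455–490, 2022.

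[8] M. Beckmann and C. Dittert, "On an analytical inversion formula for the modulo Radon transform," arXiv:2412.05711, 2024.

[9] E. N. Leith and J. Upatnieks, "Reconstructed wavefronts and communication theory," *Journal of the Optical Society of America*, vol. 52, pp. 1123–1130, 1962.

[10] D. C. Ghiglia and L. A. Romero, "Robust two-dimensional weighted and unweighted phase unwrapping that uses fast transforms and iterative methods," *Journal of the Optical Society of America A*, vol. 11, pp. 107–117, 1994.

[11] M. Guizar-Sicairos, A. Diaz, M. Holler, et al., "Phase tomography from x-ray coherent diffractive imaging projections," *Optics Express*, vol. 19, pp. 21345–21357, 2011.

[12] P. R. Edholm and G. T. Herman, "Linograms in image reconstruction from projections," *IEEE Transactions on Medical Imaging*, vol. 6, pp. 301–307, 1987.

[13] F. Nazarov and A. Olevskii, "A function with support of finite measure and 'small' spectrum," arXiv:1701.09114, 2017.

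[14] J. Bourgain, H. Brezis, and P. Mironescu, "Lifting in Sobolev spaces," *Journal d'Analyse Mathématique*, vol. 80, pp. 37–86, 2000.

[15] G. Alberti, G. Bouchitté, and P. Seppecher, "Un résultat de perturbations singulières avec la norme $H^{1/2}$," *Comptes Rendus de l'Académie des Sciences, Série I*, vol. 319, pp. 333–338, 1994.

[16] J. Cheng and M. Yamamoto, "One new strategy for a priori choice of regularizing parameters in Tikhonov's regularization," *Inverse Problems*, vol. 16, pp. L31–L38, 2000.
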